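\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Poi}{\mathrm{Poi}}
\DeclareMathOperator{\av}{av}
\allowdisplaybreaks

\title{Unbiased Hybrid Estimation of Mutual Information\\ with Optimal Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid analysis estimates the mutual information between the secret and the output of a probabilistic system by solving some components exactly and sampling the others. Biondi, Kawamoto, Legay and Traonouez found the leading terms of the bias and variance of the plug-in estimate. Their expansions apply once the cells of the joint distribution are well sampled.
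We give a hybrid estimator with \emph{random} sample sizes that is exactly unbiased for every expected budget. Its standard deviation equals their leading term up to an explicit remainder that is uniform over all systems. Optimizing the sample sizes gives a bound governed by the $2/3$-norm of the component weights, and we prove a matching lower bound against adaptive analyses.
This determines, up to absolute constants, the number of runs needed to estimate Shannon leakage within a small error $\eps$, for every known prior in which no secret has probability above $1/2$. For $K$ equally likely secrets and $d$ outputs the number is of order
\[
\frac{d}{\log d}\min\Bigl\{\frac{\sqrt K}{\eps},\frac1{\eps^2}\Bigr\}+\frac{\log^2\min\{K,d\}}{\eps^2}.
\]
For minimax estimation from the joint distribution, the first term is $Kd/(\eps\log (Kd))$.
\end{abstract}

\noindent\textbf{Keywords:} Mutual information; Quantitative information flow; Hybrid method; Unbiased estimation; Sample complexity

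\section{Introduction}

The Shannon leakage of a program is the mutual information between its secret input and its observable output. When the program has too many traces to enumerate, the leakage has to be estimated from runs. The \emph{hybrid} method of Biondi, Kawamoto, Legay and Traonouez~\cite{BKLT} splits the program into components, computes some of them exactly, and samples each of the others separately. Their main theorems give the first-order bias and variance of the resulting estimate, and they choose the sample sizes to minimize that variance.

Two difficulties remain:
\begin{enumerate}
\item The remainders in these expansions depend on the smallest probabilities of the system. The method is therefore recommended only when the number of runs is at least four times the size of the whole joint matrix.
\item The biases of different components can have the same sign. Sampling errors average out over many components, but biases need not.
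\end{enumerate}

We address both by drawing the sample sizes at random. Each component receives a modest number of runs, and with small probability it receives a much larger number. The rare large samples are reweighted to cancel the bias exactly, after which the errors of separate components add in squares.

For an illustration, take $d$ equally likely secrets and $d$ outputs, and suppose that the analyst can run the program on a chosen secret. To estimate the leakage within a small constant, the recommendation of~\cite{BKLT} is of order $d^2$ runs. A minimax entropy estimator applied to the joint matrix uses order $d^2/\log d$ runs. Our method uses order $d/\log d$ runs, and this is optimal.

\subsection{Contributions}

\begin{itemize}
\item We construct an exactly unbiased estimator in the general hybrid model of~\cite{BKLT}, with an arbitrary precise part and overlapping components (Theorem~\ref{thm:mean}).
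\item We show that it keeps the leading variance term of~\cite{BKLT}, with the same constant. We bound the remainder for all sample sizes and all distributions (Theorem~\ref{thm:var}).
\item We give sample sizes that account for this remainder (Theorem~\ref{thm:upper}).
\item We prove that the resulting number of runs is optimal among all adaptive analyses, for each individual vector of weights (Theorem~\ref{thm:lower}). This lower bound assumes that the precise and sampled components have separate inputs, and that no single known input dominates.
\item We obtain the sample complexity of Shannon leakage for every known prior with probabilities at most $1/2$ (Corollary~\ref{cor:prior}).
\end{itemize}

Section~\ref{sec:background} fixes the model and Section~\ref{sec:overview} outlines the method. Section~\ref{sec:method} defines the estimator and gives its mean and variance. Section~\ref{sec:opt} chooses the sample sizes, Section~\ref{sec:eval} evaluates them against lower bounds, and Section~\ref{sec:concl} lists open questions. Appendix~\ref{sec:proofs} contains the full proofs.

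\subsection{Related Work}

Chatzikokolakis, Chothia and Guha~\cite{CCG} estimated leakage with a known prior by correcting the plug-in estimate, and~\cite{BKLT} extends this to hybrid analysis. K\"opf and Rybalchenko~\cite{KR} and Golia, Juba and Meel~\cite{GJM} avoid enumerating the secrets by combining sampling with white-box counting. Our sampled components are black boxes.

Estimating the entropy of one distribution on $k$ symbols within $\eps$ takes order $k/(\eps\log k)+\log^2k/\eps^2$ samples, by the work of Valiant and Valiant~\cite{VV11}, Wu and Yang~\cite{WY}, and Jiao, Venkat, Han and Weissman~\cite{JVHW}. The last paper applies this to mutual information, with $k$ the size $Kd$ of the joint matrix. With a known prior one can instead estimate the entropies of $\eps^{-2}\log^2d$ random rows, each within $\eps$. This removes the dependence on $K$ but costs order $\eps^{-3}d\log d$ runs or more. Corollary~\ref{cor:prior} improves on both bounds.

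Entropy has no unbiased estimator with a fixed sample size~\cite{Pan}. Montgomery-Smith and Sch\"urmann~\cite{MS} gave unbiased sequential estimators, whose expected sample size is at least the support size, and left their variance open. The way we remove bias is due to McLeish~\cite{McL} and Rhee and Glynn~\cite{RG}; it is a randomized form of multilevel Monte Carlo~\cite{Gil}. We use it with the antithetic differences found in Blanchet and Glynn~\cite{BG}. Goda, Hironaka and Iwamoto~\cite{GHI} use such differences to estimate mutual information at cost $O(\eps^{-2})$. They need to evaluate the likelihood, and their constant depends on the model.

Our fixed-size building block follows the approximation approach of~\cite{VV11,WY,JVHW} and is related to Grassberger's estimator~\cite{Gra}. We use Laguerre functions, a standard tool for Poisson mixtures~\cite{CG}, to handle a known offset and to isolate the linear part of the error. The lower bound uses moment matching and the size-biasing device of~\cite{WY}. It then gives the components slightly biased hidden signs, as in the adaptive lower bound of Lee and Valiant~\cite{LV} for mixtures of coins. A $2/3$-norm also governs instance-optimal identity testing~\cite{VV17}.

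\section{Background}\label{sec:background}

\subsection{Information Measures}

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\E$ and $\V$ for mean and variance, $\|Z\|_2=(\E Z^2)^{1/2}$, and $\ip pg=\sum_{z:p_z\ne0}p_zg_z$.

Let $f(x)=x\log x$ with $f(0)=0$, and let $F(p)=\sum_zf(p_z)$ for a nonnegative vector $p$. The secret $X$ and the output $Y$ take values in finite sets $\X$ and $\Y$, with $d=\#\Y\ge2$. If their joint distribution is $P$, their mutual information is
\[
I=F(P)-F(P_X)-F(P_Y)=\ip P\imath,
\qquad
\imath(x,y)=\log\frac{P[x,y]}{P_X[x]P_Y[y]} .
\]

\subsection{Hybrid Analysis with Fixed Sample Sizes}

In the model of~\cite{BKLT},
\[
P=Q+\sum_{i\in\I}\theta_iD_i .
\]
The sub-distribution $Q$ is known from precise analysis, and so are the weights $\theta_i>0$. The distributions $D_i$ on $\X\times\Y$ are unknown. A \emph{run} of component $i$ returns an independent sample from $D_i$. We write $\Theta=\sum_i\theta_i\in(0,1]$.

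Suppose that component $i$ is run $n_i$ times. Theorems~4.1 and~4.2 of~\cite{BKLT} show that the plug-in estimate has an explicit bias term of order $\sum_i\theta_i^2/n_i$ and variance
\begin{equation}\label{eq:old}
\sum_{i\in\I}\frac{v_i}{n_i},\qquad v_i=\theta_i^2\,\V_{D_i}[\imath].
\end{equation}
Both statements hold up to terms $O(n_i^{-2})$ whose constants depend on the system. Theorem~6.1 there minimizes~\eqref{eq:old} by taking $n_i$ proportional to $\sqrt{v_i}$.

\section{Overview of the Randomized Hybrid Method}\label{sec:overview}

We partition $\X$ into \emph{blocks} of at most $a$ inputs, so that the inputs of each sampled component are known to lie in one block. This is no restriction, since one block with $a=\#\X$ always works. At the other extreme, an analyst who knows the prior and can choose the secret has $a=1$.

Let $\I_b$ be the set of components in block $b$, let $\B$ be the set of blocks with $\I_b\neq\emptyset$, and put
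\[
w_b=\sum_{i\in\I_b}\theta_i,\qquad k=ad,\qquad \kappa=\frac k{\log k},\qquad
\rho(t)=\min\Bigl\{\frac\kappa t,\frac{\kappa^2}{t^2}\Bigr\}.
\]
Thus $k$ is the size of the sub-matrix of one block. The method has two phases.
\begin{itemize}
\item The \emph{auxiliary phase} learns an approximation $\hat\imath$ of $\imath$. It also estimates, without bias, the difference between $I$ and the linear quantity $\sum_i\theta_i\ip{D_i}{\hat\imath}$. An expected budget of order $t$ in block $b$ contributes variance of order $w_b^2\rho(t)$.
\item The \emph{main phase} estimates the linear quantity by averaging $\hat\imath$ over fresh runs of each component.
\end{itemize}
Budgets are real numbers and may be less than one, so many components may never be run. The schedule of runs does not depend on the observed traces and can be drawn in advance. Throughout, cost means the number of runs.

\section{Randomized Hybrid Method for Estimation of Mutual Information}\label{sec:method}

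The auxiliary phase treats each entropy term with the following procedure.

\begin{proposition}[Unbiased linearization]\label{prop:lin}
Let $q\in[0,\infty)^k$ and $w>0$ be known. Let $p$ be an unknown distribution on $k$ symbols from which we can sample, and put $\ell_z=\log(q_z+wp_z)$. For every real $t>0$ there is a procedure that takes at most $Ct$ samples in expectation and returns $Z\in\mathbb R$ and $\hat\ell\in\mathbb R^k$ such that, with $\Er=Z+w\ip p{\hat\ell}-F(q+wp)$,
\[
\E\,\Er=0,\qquad \E\,\Er^2\le Cw^2\rho(t),\qquad \E\ip p{(\hat\ell-\ell)^2}\le Ct\rho(t).
\]
\end{proposition}

See Appendix~\ref{app:lin} for the procedure and the proof. Smaller alphabets are padded with symbols of mass zero.

\subsection{Estimation of Mutual Information without Bias}

Choose real numbers $n_i>0$ with sum $n$, and $\gamma\in(0,1]$. The auxiliary budgets are
\[
t_b=\gamma w_b\min_{i\in\I_b}\frac{n_i}{\theta_i},\qquad
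t_Y=\gamma\Theta\min_{i\in\I}\frac{n_i}{\theta_i}.
\]
The mixtures $p_b=\sum_{i\in\I_b}\theta_iD_i/w_b$ and $\sum_i\theta_iD_i/\Theta$ can be sampled with one run per sample. We make the following independent calls to Proposition~\ref{prop:lin}, in each of which $q$ is the corresponding part or marginal of $Q$.
\begin{itemize}
\item For each $b\in\B$, one call treats $P$ on $b\times\Y$ and one treats $P_X$ on $b$. Both have weight $w_b$ and budget $t_b$. They return numbers $Z_b^{XY}$, $Z_b^X$ and the parts in block $b$ of functions $\hat\ell^{XY}$, $\hat\ell^X$.
\item One call treats $P_Y$, with weight $\Theta$ and budget $t_Y$. It returns $Z^Y$ and $\hat\ell^Y$.
\end{itemize}
Put $\hat\imath(x,y)=\hat\ell^{XY}(x,y)-\hat\ell^X(x)-\hat\ell^Y(y)$.

In the main phase, round each $n_i$ independently to a neighbouring integer $\tilde n_i$ with $\E\tilde n_i=n_i$. Run component $i$ a further $\tilde n_i$ times, obtaining pairs $(X_{is},Y_{is})$. Let $I_{\rm known}$ be the contribution to $F(P)-F(P_X)$ of the rows outside the blocks of $\B$, which is determined by $Q$. The estimate is
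\[
\hat I=I_{\rm known}+\sum_{b\in\B}\bigl(Z_b^{XY}-Z_b^X\bigr)-Z^Y+\sum_{i\in\I}\frac{\theta_i}{n_i}\sum_{s=1}^{\tilde n_i}\hat\imath(X_{is},Y_{is}).
\]

\begin{theorem}[Mean of the randomized estimate]\label{thm:mean}
For every system and all $n_i>0$ and $\gamma\in(0,1]$,
\[
\E\hat I=I .
\]
The expected number of runs is at most $(1+C\gamma)n$.
\end{theorem}

\begin{proof}
For a function $g$ on $\X\times\Y$ let
\[
\Lambda(g)=\sum_{i\in\I}\theta_i\Bigl(\frac1{n_i}\sum_{s=1}^{\tilde n_i}g(X_{is},Y_{is})-\ip{D_i}g\Bigr).
\]
Adding the definitions of the errors $\Er$ of the calls gives
\begin{equation}\label{eq:decomp}
\hat I-I=\sum_{b\in\B}\bigl(\Er_b^{XY}-\Er_b^X\bigr)-\Er^Y+\Lambda(\hat\imath).
\end{equation}
Each $\Er$ has mean zero, and $\Lambda(\hat\imath)$ has mean zero given $\hat\imath$. The cost bound follows from $t_b\le\gamma\sum_{i\in\I_b}n_i$ and $t_Y\le\gamma n$.
\end{proof}

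\subsection{Evaluation of the Variance}

Define
\[
\mathcal V=\sum_{i\in\I}\Bigl(\frac{v_i}{n_i}+\frac{\theta_i^2\ip{D_i}\imath^2\,\V[\tilde n_i]}{n_i^2}\Bigr).
\]
When the $n_i$ are integers, $\mathcal V$ is exactly~\eqref{eq:old}.

\begin{theorem}[Variance of the randomized estimate]\label{thm:var}
For every system and all $n_i>0$ and $\gamma\in(0,1]$,
\[
\Bigl|\sqrt{\V[\hat I]}-\sqrt{\mathcal V}\Bigr|\le C\Bigl(\sum_{b\in\B}w_b^2\rho(t_b)+\Theta^2\rho(t_Y)\Bigr)^{1/2}.
\]
\end{theorem}

See Appendix~\ref{app:var} for the proof. The right side does not involve $Q$ or the unknown $D_i$.

In the regime of~\cite{BKLT}, the system is fixed and the integers $n_i$ grow in proportion to $n$. With $\gamma=n^{-1/4}$ the right side is then $O(n^{-3/4})$. Hence $(1+o(1))n$ expected runs give zero bias and the variance~\eqref{eq:old} up to $o(1/n)$.

\subsection{Application to Shannon Entropy and Conditional Entropy}

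The two proofs treat the terms $F(P)$, $F(P_X)$ and $F(P_Y)$ separately. Keeping only the relevant calls, with the appropriate signs, gives unbiased estimates of $H(X)=-F(P_X)$ and $H(X|Y)=F(P_Y)-F(P)$. Theorem~\ref{thm:var} holds for them with $\imath$ replaced by $-\log P_X$ and $-\log P_{X|Y}$, respectively.

\section{Optimization of Sample Sizes}\label{sec:opt}

An \emph{analysis} knows $Q$, the weights and the blocks. It may use randomness and all earlier traces to decide which component to run next and when to stop. It is \emph{$\eps$-accurate} if, for every choice of the $D_i$, its output is within $\eps$ of $I$ with probability at least $2/3$. Let $n^*(\eps)$ be the infimum, over $\eps$-accurate analyses, of the worst-case expected number of runs.

Minimizing $\sum_bw_b^2\rho(t_b)$ leads to budgets proportional to $w_b^{2/3}$ for heavy blocks and to $w_b$ for light blocks. Accordingly, define
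\begin{gather*}
\Psi(\eps)=\min_{\Ss\subseteq\B}\Bigl\{\frac1\eps\Bigl(\sum_{b\in\Ss}w_b^{2/3}\Bigr)^{3/2}+\frac1{\eps^2}\Bigl(\sum_{b\notin\Ss}w_b\Bigr)^2\Bigr\},\\
h_b=1+\log\min\Bigl\{\frac a{w_b},\frac d\Theta\Bigr\},\qquad h=\sum_{b\in\B}w_bh_b .
\end{gather*}
For a minimizing set $\Ss$ put
\[
\tau_b=\frac{\kappa w_b^{2/3}}{\eps}\Bigl(\sum_{b'\in\Ss}w_{b'}^{2/3}\Bigr)^{1/2}\quad(b\in\Ss),\qquad
\tau_b=\frac{\kappa w_b}{\eps^2}\sum_{b'\notin\Ss}w_{b'}\quad(b\notin\Ss).
\]

\begin{theorem}[Sample sizes for a given accuracy]\label{thm:upper}
Let $\eps>0$. Take $\gamma=1$ and
\[
n_i=\theta_i\Bigl(\frac{\tau_b}{w_b}+\frac{\kappa\Psi(\eps)}\Theta+\frac{h\,h_b}{\eps^2}\Bigr)\qquad(i\in\I_b).
\]
Then $n=2\kappa\Psi(\eps)+h^2/\eps^2$ and $\V[\hat I]\le C\eps^2$ for every system. Consequently
\[
n^*(\eps)\le C\Bigl(\frac k{\log k}\,\Psi(\eps)+\frac{h^2}{\eps^2}\Bigr).
\]
\end{theorem}

See Appendix~\ref{app:opt} for the proof. The median of $O(\log(1/\alpha))$ independent $\eps$-accurate estimates is the centre of a confidence interval of half-width $\eps$ and level $1-\alpha$. No normal approximation is involved.

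\section{Evaluation}\label{sec:eval}

\subsection{Optimality among Adaptive Analyses}

\begin{theorem}[Lower bound for every vector of weights]\label{thm:lower}
Suppose that every block in $\B$ has exactly $a$ inputs and that $Q$ vanishes on these inputs. If $a=1$, suppose also that $w_b\le\Theta/2$ for all $b$. Then for $0<\eps\le c\,\Theta$,
\[
n^*(\eps)\ge c_\Theta\Bigl(\frac k{\log k}\,\Psi(\eps)+\frac{h^2}{\eps^2}\Bigr),
\]
where $c_\Theta>0$ depends only on $\Theta$.
\end{theorem}

The proof is in Appendices~\ref{app:low1}--\ref{app:low3}. For the first term, block $b$ hides a sign that changes $I$ by about $w_b/m_b$ and takes about $\kappa m_b$ runs to read. The signs have biases proportional to $\sqrt{m_b}$. The bound on the information that a run gives about the direction of the bias is then the same in every block, so adaptivity cannot improve on it.

\subsection{Shannon Leakage with a Known Prior}

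Taking $Q=0$ and $a=1$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following. Here $\asymp$ means equality up to absolute constant factors.

\begin{corollary}[Sample complexity of Shannon leakage]\label{cor:prior}
Let $\pi$ be a known prior with $\max_x\pi_x\le1/2$, and suppose that an unknown channel with $d\ge2$ outputs can be run on any chosen secret. For $0<\eps\le c$,
\[
n^*(\eps)\asymp\frac d{\log d}\min_{\Ss\subseteq\X}\Bigl\{\frac{\bigl(\sum_{x\in\Ss}\pi_x^{2/3}\bigr)^{3/2}}\eps+\frac{\bigl(\sum_{x\notin\Ss}\pi_x\bigr)^2}{\eps^2}\Bigr\}
+\frac{\bigl(\sum_x\pi_x\log\min\{1/\pi_x,d\}\bigr)^2}{\eps^2}.
\]
For the uniform prior on $K\ge2$ secrets,
\[
n^*(\eps)\asymp\frac d{\log d}\min\Bigl\{\frac{\sqrt K}\eps,\frac1{\eps^2}\Bigr\}+\frac{\log^2\min\{K,d\}}{\eps^2}.
\]
\end{corollary}

The second formula follows because $\Ss$ or its complement contains half of the secrets. For every prior, $O(d/(\eps^2\log d))$ runs suffice, however many secrets there are.

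\subsection{Comparison with Fixed Sample Sizes}

Sampling from an unknown joint distribution is the case of one component with $a=K$. There the first term of our bounds is $Kd/(\eps\log (Kd))$, the rate attained in~\cite{JVHW}. The hard instances of Theorem~\ref{thm:lower} also show that knowing the prior does not by itself explain the gain over this rate.

\begin{proposition}[Cost of fixed sample sizes]\label{prop:fixed}
Consider the uniform prior in Corollary~\ref{cor:prior}, with $d\ge C$, $2\le K\le d^2$ and $1/d\le\eps\le c$. An $\eps$-accurate analysis that runs each secret a deterministic number of times needs at least $cKd/(\eps\log d)$ runs.
\end{proposition}

See Appendix~\ref{app:low3} for the proof. In this range, random sample sizes reduce the first term by a factor of order $\max\{\sqrt K,K\eps\}$.

\section{Conclusions and Future Work}\label{sec:concl}

Random sample sizes remove the bias of hybrid estimation, preserve its asymptotic variance, and give a guarantee at every budget. Under the assumptions of Theorem~\ref{thm:lower}, the number of runs is optimal for each vector of weights.

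The upper bounds hold for every $Q$, but the lower bound does not cover a precise part that overlaps the sampled blocks, or a prior with one dominant secret. The optimal number of runs in those cases, and its dependence on a small $\Theta$, are left open. We have not optimized the constants or tested an implementation.

\appendix
\section{Proofs of Technical Results}\label{sec:proofs}

For $x\ge0$ and $y>0$ let
\[
B(x,y)=f(x)-f(y)-f'(y)(x-y)=x\log(x/y)-x+y\ge0 .
\]
We use three elementary bounds, valid for $u\ge0$:
\begin{equation}\label{eq:B}
B(u+x,u+y)\le B(x,y),\qquad B(x,y)\le\frac{(x-y)^2}y,\qquad B(x,y)\le C\frac{|x-y|^{5/4}}{y^{1/4}}.
\end{equation}
The first two follow from $\log r\le r-1$, the first after differentiating in $u$. The third follows from the second if $x\le2y$, and from $\log r\le4r^{1/4}$ otherwise. We also use $\log^2r\le r+r^{-1}-2$ for $r>0$. It implies $\log_+^2r\le r$, where $\log_+=\max\{\log,0\}$, and $\log^2(1+x)\le\min\{x,x^2\}$ for $x\ge0$.

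\subsection{Proofs for the Unbiased Linearization}\label{app:lin}

We first treat one cell, then one sample size, and then randomize the sample size.

\begin{lemma}[Estimation for one cell]\label{lem:cell}
Let $L\ge1$ be an integer and $u\ge0$. There is a function $g_u$ on the nonnegative integers with $g_u(0)=f(u)$ and $|g_u(N)-f(u+N)|\le3^L$ for all $N$, such that for $N\sim\Poi(\lambda)$ and every $\lambda>0$,
\[
0\le\E g_u(N)-f(u+\lambda)\le8\lambda\log\Bigl(1+\frac1{L\lambda}\Bigr).
\]
\end{lemma}

\begin{proof}
For $0<s\le1$ put $\phi_s(N)=(1-s)^N$. For $s>1$ put $r=(s-1)/(s+1)$ and
\[
\phi_s(N)=r^L+(1-r)\sum_{j=0}^{L-1}r^j\binom jN(-2)^N .
\]
Define
\[
g_u(N)=f(u+N)+\int_0^\infty e^{-su}\bigl(\phi_s(N)-e^{-sN}\bigr)\frac{ds}{s^2}.
\]
Since $\phi_s(0)=1$, we have $g_u(0)=f(u)$. For $s\le1$ and $N\ge1$,
\[
0\le e^{-sN}-(1-s)^N\le Ne^{-s(N-1)}s^2/2,
\]
so this range contributes at most $1$ to the absolute value of the integral. For $s>1$, the number $\phi_s(N)$ is a convex combination of numbers of modulus at most $3^{L-1}$. This range contributes at most $3^{L-1}+1$, and the total is at most $3^L$.

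For $x\ge0$ we have
\[
f(x)=\int_0^\infty\bigl(e^{-sx}-1+x(1-e^{-s})\bigr)\frac{ds}{s^2},
\]
because both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$. The integrand is bounded in modulus by $(1+x)^2\min\{1,s^{-2}\}$. Fubini's theorem gives
\begin{equation}\label{eq:biasint}
\E g_u(N)-f(u+\lambda)=\int_0^\infty e^{-su}\bigl(\E\phi_s(N)-e^{-s\lambda}\bigr)\frac{ds}{s^2}.
\end{equation}
This integrand vanishes for $s\le1$.

For $s>1$ we use the Laguerre polynomials $\mathsf L_j(x)=\sum_i\binom ji(-x)^i/i!$. By~\cite[\S5.1 and (7.21.3)]{Sze}, for $x\ge0$ and $0\le r<1$,
\[
(1-r)\sum_{j\ge0}r^j\mathsf L_j(x)=e^{-xr/(1-r)},\qquad
\mathsf L_j'=-\sum_{i<j}\mathsf L_i,\qquad |\mathsf L_j(x)|\le e^{x/2}.
\]
Put $\psi_j(\lambda)=e^{-\lambda}\mathsf L_j(2\lambda)=\E\bigl[\binom jN(-2)^N\bigr]$. Then $\psi_j(0)=1$, $|\psi_j|\le1$, $|\psi_j'|\le2j+1$, and $e^{-s\lambda}=(1-r)\sum_jr^j\psi_j(\lambda)$. Hence
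\[
\E\phi_s(N)-e^{-s\lambda}=(1-r)\sum_{j\ge L}r^j\bigl(1-\psi_j(\lambda)\bigr),\qquad
0\le1-\psi_j(\lambda)\le\min\{2,(2j+1)\lambda\}.
\]
Since $ds/s^2=2\,dr/(1+r)^2\le2\,dr$, the quantity~\eqref{eq:biasint} is nonnegative and at most
\[
\sum_{j\ge L}\frac{2\min\{2,(2j+1)\lambda\}}{(j+1)(j+2)}
\le4\sum_{j>L}\frac{\min\{1,j\lambda\}}{j^2}
\le8\lambda\int_L^\infty\frac{dx}{x(1+\lambda x)}
=8\lambda\log\Bigl(1+\frac1{L\lambda}\Bigr).\qedhere
\]
\end{proof}

Let $q$ and $p$ be as in Proposition~\ref{prop:lin}, with $w=1$. Put $t_0=k^{2/3}$ and $L=\lceil\frac16\log_3k\rceil$. A \emph{count vector of size $n$} is the histogram $N$ of $\Poi(n)$ samples from $p$. Its entries are independent, with $N_z\sim\Poi(np_z)$. Define
\[
\hat F_n(N)=\frac1n\sum_z\bigl(g_{nq_z}(N_z)-(nq_z+N_z)\log n\bigr).
\]

\begin{lemma}[Uniform bound on the nonlinear error]\label{lem:level}
For $n\ge t_0$,
\[
\hat F_n(N)=F(q+p)+\ip{N/n-p}{1+\ell}+R_n,\qquad \|R_n\|_2\le C\log(1+\kappa/n).
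\]
\end{lemma}

\begin{proof}
With $u_z=nq_z$ and $\lambda_z=np_z$, the identity holds for
\[
R_n=\frac1n\sum_{z:p_z>0}\Bigl(g_{u_z}(N_z)-f(u_z+N_z)+B(u_z+N_z,u_z+\lambda_z)\Bigr).
\]
The mean of the summand is $\E g_{u_z}(N_z)-f(u_z+\lambda_z)$. By Lemma~\ref{lem:cell} and Jensen's inequality,
\[
0\le\E R_n\le8\sum_{z:p_z>0}p_z\log\Bigl(1+\frac1{Lnp_z}\Bigr)\le8\log\Bigl(1+\frac k{Ln}\Bigr)\le C\log(1+\kappa/n).
\]

Next, $\E B(N_z,\lambda_z)^2\le C$. For $\lambda_z\ge1$ this follows from~\eqref{eq:B} and $\E(N_z-\lambda_z)^4=3\lambda_z^2+\lambda_z$. For $\lambda_z<1$ it follows from $B(N_z,\lambda_z)\le N_z^2+N_z\log(1/\lambda_z)+1$ and $\E N_z^2\le2\lambda_z$. The first bound in~\eqref{eq:B} and independence now give
\[
\V[R_n]^{1/2}\le\sqrt k\,(3^L+C)/n\le Ct_0/n .
\]
Finally $t_0/n\le\min\{1,C\kappa/n\}\le C\log(1+\kappa/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
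It suffices to treat $w=1$. Indeed, if $(Z',\hat\ell')$ is the output for $q/w$ and weight $1$, we return $Z=wZ'+(\sum_zq_z)\log w$ and $\hat\ell=\hat\ell'+\log w$. This multiplies $\Er$ by $w$ and leaves $\hat\ell-\ell$ unchanged.

\emph{The vector $\hat\ell$ for $t\ge t_0$.}
Draw a count vector $N^0$ of size $t$ and set $\hat\ell_z=\log(q_z+(N^0_z+1)/t)$. With $\lambda=tp_z>0$,
\[
\E(\hat\ell_z-\ell_z)^2\le\E\log^2\frac{N^0_z+1}\lambda\le\E\Bigl[\frac{N^0_z+1}\lambda+\frac\lambda{N^0_z+1}-2\Bigr]=\frac1\lambda-e^{-\lambda}.
\]
Thus $\E\ip p{(\hat\ell-\ell)^2}\le k/t$. This is at most $C\min\{\kappa,\kappa^2/t\}=Ct\rho(t)$, since $k/t\le k^{1/3}\le C\kappa$ and $k\le C\kappa^2$.

\emph{The number $Z$ for $t\ge t_0$.}
For $j\ge0$ put
\[
x_j=\frac{2^jt}{\max\{t,\kappa\}},\qquad \alpha_j=2^{-j}\min\{x_j,1/x_j\}^{1/2}.
\]
Let $\xi_j$ be independent Bernoulli variables with means $\alpha_j$. With $n=2^jt$ and two fresh count vectors $N',N''$ of size $n$, let
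\[
\Delta_j=\hat F_{2n}(N'+N'')-\tfrac12\hat F_n(N')-\tfrac12\hat F_n(N'').
\]
These samples are drawn only if $\xi_j=1$, which almost surely happens for finitely many $j$. With one more count vector $N$ of size $t$, return
\[
Z=\hat F_t(N)+1-\ip{N/t}{1+\hat\ell}+\sum_{j\ge0}\frac{\xi_j\Delta_j}{\alpha_j}.
\]
The expected number of samples is $2t+2t\sum_j\min\{x_j,1/x_j\}^{1/2}\le Ct$. By Lemma~\ref{lem:level},
\begin{equation}\label{eq:E}
\Er=\Bigl(R_t+\sum_{j\ge0}\frac{\xi_j\Delta_j}{\alpha_j}\Bigr)+\ip{N/t-p}{\ell-\hat\ell}.
\end{equation}

The constant and linear terms of Lemma~\ref{lem:level} cancel in $\Delta_j$. Therefore
\[
\|\Delta_j\|_2\le C\log\bigl(1+\kappa/(2^jt)\bigr),\qquad \E\Delta_j=\E R_{2^{j+1}t}-\E R_{2^jt}.
\]
The series in~\eqref{eq:E} converges absolutely in mean, and its expectation telescopes to $-\E R_t$. So the bracket has mean zero, and its variance is at most $\E R_t^2+\sum_j\E\Delta_j^2/\alpha_j$. Here $\E R_t^2\le C\rho(t)$. If $t\ge\kappa$, then $\alpha_j=2^{-3j/2}$ and the sum is at most $C(\kappa/t)^2\sum_j2^{-j/2}$. If $t<\kappa$, then $2^j=x_j\kappa/t$ and the sum is at most
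\[
\frac{C\kappa}t\Bigl(\sum_{x_j<1}x_j^{1/2}\log^2(1+1/x_j)+\sum_{x_j\ge1}x_j^{-1/2}\Bigr)\le\frac{C\kappa}t .
\]
The last term of~\eqref{eq:E} has mean zero and variance $\ip p{(\hat\ell-\ell)^2}/t$ given $\hat\ell$. Hence, for any $\hat\ell$ independent of the other samples,
\begin{equation}\label{eq:E2}
\E\,\Er=0,\qquad\E\,\Er^2\le C\rho(t)+\frac2t\,\E\ip p{(\hat\ell-\ell)^2}.
\end{equation}
This proves the proposition for $t\ge t_0$.

\emph{Budgets $t<t_0$.}
Here $\rho(t)\ge c\kappa/t$. Take the deterministic vector $\hat\ell_z=\log(q_z+1/k)$. Then
\[
\ip p{(\hat\ell-\ell)^2}\le\sum_{z:p_z>0}p_z\log^2(kp_z)\le\log^2k+1\le C\kappa\le Ct\rho(t).
\]
Let $Z_0$ be the number constructed above with budget $t_0$ and this $\hat\ell$. By~\eqref{eq:E2}, it has mean $G=F(q+p)-\ip p{\hat\ell}$ and variance at most $C\kappa/t_0$. The number $G_0=\ip q{\hat\ell}$ is known, and
\[
0\le G-G_0=\sum_zB(q_z+p_z,q_z+1/k)\le\sum_zB(p_z,1/k)\le\log k .
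\]
With probability $t/t_0$, compute $Z_0$ and return $Z=G_0+(t_0/t)(Z_0-G_0)$. Otherwise return $Z=G_0$. The expected cost is at most $Ct$, we have $\E Z=G$, and
\[
\V[Z]\le\frac{t_0}t\Bigl(\log^2k+\frac{C\kappa}{t_0}\Bigr)\le\frac{C\kappa}t\le C\rho(t).\qedhere
\]
\end{proof}

\subsection{Proof for the Variance}\label{app:var}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
For a fixed function $g$, the variance formula for random sums and $\V[\tilde n_i]\le n_i$ give
\begin{equation}\label{eq:Lam}
\E\Lambda(g)^2=\sum_i\theta_i^2\Bigl(\frac{\V_{D_i}[g]}{n_i}+\frac{\ip{D_i}g^2\,\V[\tilde n_i]}{n_i^2}\Bigr)\le\sum_i\frac{\theta_i^2}{n_i}\ip{D_i}{g^2}.
\end{equation}
In particular $\E\Lambda(\imath)^2=\mathcal V$. By the triangle inequality it suffices to bound $\|\hat I-I-\Lambda(\imath)\|_2$.

The errors $\Er$ in~\eqref{eq:decomp} are independent and centred. Their signed sum has second moment at most $C\sum_bw_b^2\rho(t_b)+C\Theta^2\rho(t_Y)$. What remains is
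\[
\Lambda(\hat\imath-\imath)=\Lambda(\hat\ell^{XY}-\log P)-\Lambda(\hat\ell^X-\log P_X)-\Lambda(\hat\ell^Y-\log P_Y).
\]
Let $g$ be either of the first two arguments. We have $\theta_i/n_i\le w_b/t_b$ for $i\in\I_b$. Applying~\eqref{eq:Lam} given the auxiliary phase, and then Proposition~\ref{prop:lin},
\[
\E\Lambda(g)^2\le\sum_b\frac{w_b^2}{t_b}\,\E\ip{p_b}{g^2}\le C\sum_bw_b^2\rho(t_b).
\]
For the third argument, $\theta_i/n_i\le\Theta/t_Y$ gives the bound $C\Theta^2\rho(t_Y)$ in the same way.
\end{proof}

\subsection{Proof for the Optimization of Sample Sizes}\label{app:opt}

Since $(\sum_{\Ss}w_b^{2/3})^{3/2}\ge\sum_{\Ss}w_b$, the definition of $\Psi$ gives
\begin{equation}\label{eq:Psi}
\min\Bigl\{\frac\Theta{2\eps},\frac{\Theta^2}{4\eps^2}\Bigr\}\le\Psi(\eps)\le\frac1{\eps^2},\qquad
\Psi(\eps)\le s^2\,\Psi(s\eps)\quad(s\ge1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
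We have $\sum_b\tau_b=\kappa\Psi(\eps)$, which gives the value of $n$. Also $t_b\ge\tau_b$ and $t_Y\ge\kappa\Psi(\eps)$. Hence, using~\eqref{eq:Psi} for the second bound,
\[
\sum_bw_b^2\rho(t_b)\le\sum_{b\in\Ss}\frac{w_b^2\kappa^2}{\tau_b^2}+\sum_{b\notin\Ss}\frac{w_b^2\kappa}{\tau_b}\le2\eps^2,\qquad
\Theta^2\rho(t_Y)\le4\eps^2 .
\]

It remains to bound $\mathcal V$. Let $R=\sum_i\theta_iD_i\le P$. For $(x,y)$ in the support of $R$ with $x\in b$, put
\[
e_1=\log_+\frac{w_b}{aR_X[x]},\qquad e_2=\log_+\frac\Theta{dR_Y[y]},\qquad e_3=\log_+\frac{\Theta P_X[x]P_Y[y]}{R[x,y]}.
\]
From $\log_+^2r\le r$ we get $\ip R{e_j^2}\le\Theta$ for $j=1,2,3$. Moreover
\[
\imath\le\log\frac1{P_X[x]}\le\log\frac a{w_b}+e_1,\qquad
\imath\le\log\frac1{P_Y[y]}\le\log\frac d\Theta+e_2,\qquad
-\imath\le\log\frac1\Theta+e_3 .
\]
Since $h_b\ge1+\log(1/\Theta)$, it follows that $\imath^2\le2h_b^2+2\sum_je_j^2$. By~\eqref{eq:Lam},
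\[
\mathcal V\le\frac{\eps^2}h\sum_b\sum_{i\in\I_b}\frac{\theta_i\ip{D_i}{\imath^2}}{h_b}\le\frac{\eps^2}h\,(2h+6\Theta)\le8\eps^2 .
\]
Theorem~\ref{thm:var} now gives $\V[\hat I]\le C\eps^2$. For the bound on $n^*$, replace $\eps$ by $c\eps$ and use Theorem~\ref{thm:mean}, Chebyshev's inequality and~\eqref{eq:Psi}.
\end{proof}

\subsection{Proof for the Second Term of the Lower Bound}\label{app:low1}

From now on the assumptions of Theorem~\ref{thm:lower} hold. In all hard instances, the components of block $b$ share one distribution $D_b$, so we speak of running a block. Let $\mathrm{kl}(s,s')$ be the Kullback--Leibler divergence between Bernoulli laws with means $s$ and $s'$.

\begin{lemma}[Two-point bound]\label{lem:two}
For $\eps\le c\,\Theta$ we have $n^*(\eps)\ge c\,\Theta^2\max\{1,h^2\}/\eps^2$.
\end{lemma}

\begin{proof}
Put $\pi_x=w_b/(a\Theta)$ for $x\in b\in\B$. This is a probability vector with entries at most $1/2$. Let $h'=\sum_x\pi_x\log\min\{1/\pi_x,d\}\ge\log2$. Then $h=\Theta(1+\log(1/\Theta)+h')\le1+h'\le3h'$.

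For a map $g$ from inputs to $\Y$, let $\nu$ be the image of $\pi$ under $g$, and let $H=-\sum_x\pi_x\log\nu(g(x))$ be its entropy. For a uniformly random $g$ and $z=\max\{\pi_x,1/d\}\le1/2$,
\[
\E\,\nu(g(x))=\pi_x+(1-\pi_x)/d\le z(2-z)\le z^{2/5}.
\]
By Jensen's inequality we can fix $g$ with $H\ge\frac25h'>0.27$.

For $s\in[0,1]$ let
\[
D_b[x,y]=\frac1a\bigl(s\,\mathbf 1\{y=g(x)\}+(1-s)\nu(y)\bigr)\qquad(x\in b).
\]
Let $J(s)$ be the mutual information of $\sum_bw_bD_b/\Theta$. The marginals of $P$ do not depend on $s$, and $Q$ is supported on other rows. So $I=\Theta J(s)+\mathrm{const}$.

The function $J$ is convex and $J(0)=0$. The output is chosen between two alternatives by a Bernoulli variable with mean $s$. Revealing that variable raises the mutual information to $sH$, and raises it by at most the entropy of the variable. At $s_0=0.98$ this entropy is below $0.1$, so $J(s_0)\ge H/2$. By convexity, $J(s_0+\eta)-J(s_0)\ge\eta h'/5$.

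Take $\eta=15\eps/(\Theta h')\le0.01$. The two values of $I$ then differ by at least $3\eps$, so the two output laws of an $\eps$-accurate analysis are at total variation distance at least $1/3$. By data processing, one run has divergence at most $\mathrm{kl}(s_0+\eta,s_0)\le52\eta^2$. With $n$ expected runs, the chain rule bounds the divergence between the transcripts by $52\eta^2n$. Pinsker's inequality gives $n\ge c/\eta^2$.
\end{proof}

\subsection{Hard Instances for the First Term of the Lower Bound}\label{app:low2}

We need moment-matching laws with a bounded moment of order $5/4$. That bound will prevent the marginal entropies from cancelling the change in the joint entropy.

\begin{lemma}[Matching moments]\label{lem:mom}
For every integer $L\ge2$ there are random variables $U_+,U_-$ with values in $\{0\}\cup[1,4L^2]$ such that
\[
\E U_\pm=1,\qquad \E U_+^j=\E U_-^j\quad(1\le j\le L),\qquad \E U_\pm^{5/4}\le C,\qquad \E f(U_+)-\E f(U_-)\ge\tfrac1{96}.
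\]
\end{lemma}

\begin{proof}
Let $\Phi(\vartheta)=\sum_{|j|<L}(1-|j|/L)\cos j\vartheta$ be the Fej\'er kernel. On $[-\pi,\pi]$ it satisfies $0\le\Phi\le\min\{L,\pi^2/(L\vartheta^2)\}$. The function
\[
\Phi(\vartheta)\cos2L\vartheta=\sum_{|j|<L}(1-|j|/L)\cos(2L+j)\vartheta
\]
has only frequencies above $L$. Hence $\nu_\pm=\Phi(\vartheta)(1\mp\cos2L\vartheta)\,d\vartheta/2\pi$ are probability measures that agree on trigonometric polynomials of degree at most $L$.

Put $r=1-1/L$ and
\[
T(\vartheta)=L^2|1-re^{\mathrm i\vartheta}|^2=1+4rL^2\sin^2(\vartheta/2).
\]
This is a trigonometric polynomial of degree one with values in $[1,4L^2]$. Since $T\le1+L^2\vartheta^2$, the substitution $x=L\vartheta$ gives
\[
\int T^{1/4}d\nu_\pm\le C\int_{\mathbb R}\min\{1,x^{-2}\}(1+x^2)^{1/4}dx\le C .
\]
From $\log T=2\log L-2\sum_{j\ge1}r^j\cos(j\vartheta)/j$ and $r^L\ge1/4$,
\[
\int\log T\,d(\nu_+-\nu_-)=2\sum_{|j|<L}\Bigl(1-\frac{|j|}L\Bigr)\frac{r^{2L+j}}{2L+j}\ge\frac23r^{3L}\ge\frac1{96}.
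\]
Draw $\vartheta$ from $\nu_\pm$. Let $U_\pm=T(\vartheta)$ with probability $1/T(\vartheta)$, and $U_\pm=0$ otherwise. Then $\E\varphi(U_\pm)=\int T^{-1}\varphi(T)\,d\nu_\pm$ whenever $\varphi(0)=0$, which gives all four claims.
\end{proof}

\paragraph{The instances.}
From now on $L=\lceil5\log k\rceil$. Write $\Y=\{0,1,\dots,d'\}$ with $d'=d-1$. Put $a'=\max\{1,\lfloor a/2\rfloor\}\ge a/3$ and $k'=a'd'\ge k/6$.

Choose a set $\A\subseteq\B$ of \emph{active} blocks and a number $m_b\in[1,k]$ for each $b\in\A$. In each active block, call $a'$ of the rows active. All other rows of blocks in $\B$ are \emph{passive}. Give each row of block $b$ the weight $w_b/a$. We require that
\begin{equation}\label{eq:passive}
\text{the passive rows have total weight at least }\Theta/4 .
\end{equation}
On a passive row set $D_b[x,0]=1/(2a)$ and $D_b[x,y]=1/(2ad')$ for $y\ge1$.

Each active block has a sign $\sigma_b\in\{+1,-1\}$. Given the signs, draw independent copies $U_{xy}$ of $U_{\sigma_b}$, one for each of the $k'$ cells of block $b$ with $x$ active and $y\ge1$. Write $\av$ for the average over these cells. Let $u=U$ if $\av U\le2$, and $u=0$ otherwise. For a constant $\delta\le1/4$ and $\delta_b=\delta/m_b$, set on the active rows
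\[
D_b[x,y]=\frac{\delta_bu_{xy}}{ad'}\quad(y\ge1),\qquad D_b[x,0]=\frac{1-\delta_b\av u}a .
\]
Each $D_b$ is a probability distribution.

\begin{lemma}[Properties of the instances]\label{lem:inst}
There are an absolute constant $\delta\in(0,1/4]$ and a number $k_0$ depending only on $\Theta$ such that the following hold for $k\ge k_0$.
\begin{enumerate}
\item[(a)] Let $b\in\A$ and $M_b=\lfloor km_b/(30L)\rfloor$, so that $c\kappa m_b\le M_b\le k^2$. The two laws of $M_b$ runs of block $b$, given $\sigma_b=+1$ and given $\sigma_b=-1$, are within total variation distance $k^{-3}$.
\item[(b)] Changing one sign $\sigma_b$ from $-1$ to $+1$ increases $\E[I\mid\sigma]$ by at least $\delta w_b/(600m_b)$.
\item[(c)] If the signs are independent, then $\V[I]\le C\delta^2\sum_{b\in\A}w_b^2/m_b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a sum of at most $k'$ independent variables with mean $1$ and values in $[0,4L^2]$ exceeds $3k'/2$ with probability at most $\zeta=\exp(-k'/(32L^4))$. As $k\to\infty$, this is smaller than any power of $1/k$.

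\emph{(a)} Change the law of one cell $z$ at a time from that of $U_-$ to that of $U_+$, and condition on the other cells. Outside an event of probability $\zeta$, their sum is at most $3k'/2$. For large $k$ we then have $u=U$ whatever the value of $U_z$. So $D_b=D^0+sD^1$, where $D^0$ is a fixed probability distribution, $D^1$ is a fixed signed measure of $\ell_1$-norm $2$, and
\[
0\le s=\frac{\delta_bU_z}{ad'}\le\bar s:=\frac{2L^2}{km_b}.
\]
The coefficient of $s^j$ in $D_b^{\otimes M_b}$ has $\ell_1$-norm at most $\binom{M_b}j2^j$. The first $L$ moments of $s$ agree under the two laws. Hence the two mixtures differ in $\ell_1$-norm by at most
\[
\sum_{j>L}\binom{M_b}j(2\bar s)^j\le\sum_{j>L}\Bigl(\frac{2eM_b\bar s}L\Bigr)^j\le\sum_{j>L}\Bigl(\frac{4e}{30}\Bigr)^j\le e^{-L}.
\]
Summing over the cells gives a distance of at most $k(k^{-5}+\zeta)\le k^{-3}$.

\emph{An expansion of $I$.}
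Fix $b\in\A$, and condition on $\sigma_b$ and on all other blocks. Let $I^0$ and $\beta$ be the mutual information and the output marginal when the array $u$ of block $b$ is replaced by zero. By~\eqref{eq:passive}, $\beta_0\ge\Theta/8$ and $\beta_y\ge\Theta/(8d')$ for $y\ge1$.

Put $p_0=w_b/a$, $\omega=a'p_0\in[w_b/3,w_b]$ and $\Gamma=\av u^{5/4}$. Let $u_{x\cdot}$ and $u_{\cdot y}$ be the row and column averages of $u$. Restoring $u$ has the following effects.
\begin{itemize}
\item An active cell with $y\ge1$ changes from $0$ to $p_0\delta_bu_{xy}/d'$. These cells add exactly $\omega\delta_b\bigl(\av f(u)+\log(p_0\delta_b/d')\av u\bigr)$ to $F(P)$.
\item An active cell $(x,0)$ changes from $p_0$ by $-p_0\delta_b\av u$.
\item The marginal of an active row changes from $p_0$ by $p_0\delta_b(u_{x\cdot}-\av u)$.
\item The marginal of an output $y\ge1$ changes from $\beta_y$ by $\omega\delta_bu_{\cdot y}/d'$. That of output $0$ changes from $\beta_0$ by $-\omega\delta_b\av u$.
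\end{itemize}
Expand $f$ to first order in the last three items. The linear terms add up to
\[
-\omega\delta_b(1+\log p_0)\av u,\qquad 0,\qquad \omega\delta_b\av\bigl(u_{xy}\log(\beta_y/\beta_0)\bigr),
\]
respectively. By the third bound in~\eqref{eq:B} and Jensen's inequality, the remainders in the second and third items total at most $C\omega\delta_b^{5/4}\Gamma$. Those in the fourth item total at most $C(\omega\delta_b)^{5/4}\Theta^{-1/4}\Gamma$, which obeys the same bound because $\omega\le\Theta$. With $\chi_y=\log\bigl(\delta_b\beta_0/(d'\beta_y)\bigr)-1$ we obtain
\begin{equation}\label{eq:exp}
\frac{I-I^0}{\omega\delta_b}=\av\chi+\av f(u)+\av\bigl((u-1)\chi\bigr)+W,\qquad|W|\le C\delta^{1/4}\Gamma .
\end{equation}

Here $I^0$ and $\chi$ depend only on the other blocks, and $|\chi_y|\le C\log k$ once $k\ge1/(\delta\Theta)$. The cells of $U$ are independent and $\Pr[u\ne U]\le\zeta$. Hence, uniformly in the conditioning, as $k\to\infty$,
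\begin{gather*}
\|\Gamma\|_2\le\E U_{\sigma_b}^{5/4}+(4L^2)^{5/4}/\sqrt{k'}\le C,\qquad
\E\av f(u)=\E f(U_{\sigma_b})+o(1),\\
\bigl\|\av((u-1)\chi)\bigr\|_2\le CL^2\bigl(1/\sqrt{k'}+\sqrt\zeta\bigr)\log k=o(1).
\end{gather*}

\emph{(b)} By~\eqref{eq:exp} and Lemma~\ref{lem:mom}, changing the sign increases the conditional mean of $I$ by at least $\omega\delta_b(1/96-C\delta^{1/4}-o(1))$. Choose the absolute constant $\delta$ small, and then $k_0$ large, so that this is at least $\omega\delta_b/200\ge\delta w_b/(600m_b)$.

\emph{(c)} The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} states that a square-integrable function $I$ of independent variables, indexed by $b$, satisfies $\V[I]\le\sum_b\E(I-I_b)^2$ whenever $I_b$ does not depend on the $b$th variable. Apply it to the active blocks with $I_b=I^0+\omega\delta_b\av\chi$. Since $0\le\av f(u)\le4\Gamma$, equation~\eqref{eq:exp} gives $\|I-I_b\|_2\le Cw_b\delta_b$.
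\end{proof}

\subsection{Proofs for the Optimality Results}\label{app:low3}

\begin{lemma}[From estimation to testing]\label{lem:test}
Suppose that under two distributions over systems the means of $I$ differ by $\mu\ge4\eps$, and both standard deviations are at most $C_1\eps$. There is $\alpha>0$, depending only on $C_1$, with the following property. If an analysis is within $\eps$ of $I$ with probability at least $1-\alpha$ on every system, then its two output laws are at total variation distance greater than $\alpha$.
\end{lemma}

\begin{proof}
Otherwise couple the two experiments so that the outputs agree with probability at least $1-\alpha$. The two values $I_+,I_-$ of $I$ then differ by at most $2\eps$ outside an event of probability $3\alpha$. By the Cauchy--Schwarz inequality,
\[
\mu\le2\eps+\sqrt{3\alpha}\,\|I_+-I_-\|_2\le\frac\mu2+\sqrt{3\alpha}\,(1+C_1/2)\mu .
\]
This fails for small $\alpha$.
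\end{proof}

Taking the median of a constant number of repetitions reduces the error probability of an $\eps$-accurate analysis to $\alpha$. This multiplies the cost by a constant and keeps deterministic sample sizes deterministic. We assume below that it has been done.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:two} gives the second term. By~\eqref{eq:Psi} it also gives the first term if $k<k_0$. So let $k\ge k_0\ge3$.

\emph{Choice of scales.}
Put $\eps'=19200\,\eps/\delta$. We may assume $\eps'\le\Theta/4$. For $\lambda>0$ let
\[
A_b=\min\{\lambda w_b,(\lambda w_b)^{2/3}\},\qquad A=\sum_{b\in\B}A_b,\qquad m_b=\max\{1,A_b\}.
\]
The ratio $A/\lambda^2$ decreases continuously from $\infty$ to $0$, so we can fix $\lambda$ with $\sqrt A=\lambda\eps'$.

For $\Ss=\{b:\lambda w_b\ge1\}$ we have $\sum_{\Ss}w_b^{2/3}\le A\lambda^{-2/3}$ and $\sum_{b\notin\Ss}w_b\le A/\lambda$. Hence $\Psi(\eps')\le2A$. By~\eqref{eq:Psi}, it follows that $\Psi(\eps)\le CA$ and $A\ge1$. In particular $m_b\le A$. From the definitions,
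\begin{equation}\label{eq:Ab}
\frac{\lambda w_b}{\sqrt{m_b}}=A_b,\qquad\Bigl(\frac{\lambda w_b}{m_b}\Bigr)^2\le A_b .
\end{equation}

Suppose that the blocks with $m_b>k$ contribute at least half of $A$. Then~\eqref{eq:Ab} gives $A\le2\lambda/\sqrt k$, that is, $kA\le4/\eps'^2$. So $\kappa\Psi(\eps)\le C/\eps^2$, and Lemma~\ref{lem:two} again suffices. We may therefore assume that the blocks with $m_b\le k$ contribute at least $A/2$.

If $a\ge2$, make all these blocks active. If $a=1$, split $\B$ into two groups of weight at least $\Theta/4$ each. This can be done by adding blocks to one group until its weight reaches $\Theta/4$, because $w_b\le\Theta/2$. Make active the blocks with $m_b\le k$ in the group where they contribute more to $A$. In both cases~\eqref{eq:passive} holds and $\sum_{b\in\A}A_b\ge A/4$.

\emph{Two distributions over systems.}
Let $\eta_b=\frac12\sqrt{m_b/A}\le\frac12$. Under $\Pi_+$ and $\Pi_-$ the signs are independent, with $\E\sigma_b=\eta_b$ and $\E\sigma_b=-\eta_b$, respectively. Change the law of one sign at a time. By Lemma~\ref{lem:inst}(b) and~\eqref{eq:Ab}, the two means of $I$ differ by at least
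\[
\sum_{b\in\A}\eta_b\frac{\delta w_b}{600m_b}=\frac\delta{1200\lambda\sqrt A}\sum_{b\in\A}A_b\ge\frac{\delta\eps'}{4800}=4\eps .
\]
By Lemma~\ref{lem:inst}(c) and~\eqref{eq:Ab}, both variances are at most $C\delta^2A/\lambda^2\le C\eps^2$. Lemma~\ref{lem:test} and Pinsker's inequality show that the two output laws of the analysis have divergence at least $2\alpha^2$, where $\alpha$ is an absolute constant.

\emph{The information in an adaptive analysis.}
Suppose that the analysis makes at most $n$ runs in expectation on every system. Given the signs, the sequences of traces of different blocks are independent, and the law of the sequence of an active block $b$ depends only on $\sigma_b$. By Lemma~\ref{lem:inst}(a) and $k^{-3}\le1/M_b$, the law of its first $M_b$ terms can be written as
\[
(1-1/M_b)\,\mathbb P_b+(1/M_b)\,\mathbb P_{b,\sigma_b},
\]
where $\mathbb P_b$ and $\mathbb P_{b,\pm1}$ are probability measures and $\mathbb P_b$ does not depend on the sign.

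We simulate the analysis by an algorithm that can only read signs. At the first request to an active block $b$, it tosses a fresh coin with heads probability $1/M_b$. On tails it draws the first $M_b$ traces from $\mathbb P_b$. On heads it reads $\sigma_b$ and draws them from $\mathbb P_{b,\sigma_b}$. If more than $M_b$ traces are requested, it reads $\sigma_b$ and continues the sequence from its conditional law given $\sigma_b$ and the earlier traces. The other blocks have known distributions. For every sign vector this reproduces the law of the analysis exactly.

Let $N_b$ be the number of runs of block $b$. By Markov's inequality,
\[
\Pr[\sigma_b\text{ is read}]\le\frac{\Pr[N_b\ge1]}{M_b}+\Pr[N_b>M_b]\le\frac{2\,\E N_b}{M_b}.
\]
Once its internal randomness is fixed, the simulator is a decision tree on independent signs. Reading $\sigma_b$ contributes divergence
\[
\mathrm{kl}\Bigl(\frac{1+\eta_b}2,\frac{1-\eta_b}2\Bigr)=\eta_b\log\frac{1+\eta_b}{1-\eta_b}\le4\eta_b^2=\frac{m_b}A .
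\]
The chain rule and data processing give, with expectations under $\Pi_+$,
\[
2\alpha^2\le\sum_{b\in\A}\frac{2\,\E N_b}{M_b}\cdot\frac{m_b}A\le\frac{Cn}{\kappa A}.
\]
Therefore $n\ge c\kappa A\ge c\kappa\Psi(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Here $\Theta=a=1$ and $k=d$. Let $n$ be the total number of runs. Make active the $\lfloor K/2\rfloor\ge K/3$ secrets that are run least often. Each is run at most $2n/K$ times, and~\eqref{eq:passive} holds. Take $m_b=\delta/(7200\eps)$, which lies in $[1,d]$.

Compare the case where all signs are $+1$ with the case where all are $-1$. By Lemma~\ref{lem:inst}(b) and (c), the means of $I$ differ by at least $4\eps$ and the standard deviations are at most $C\eps$. If $2n/K\le M_b$, then Lemma~\ref{lem:inst}(a) bounds the total variation distance between the transcripts by $Kd^{-3}\le1/d$. For large $d$ this contradicts Lemma~\ref{lem:test}. Hence $n>KM_b/2\ge cKd/(\eps\log d)$.
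\end{proof}

\end{document}
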